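\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dir}{\operatorname{dir}}

\title{Length-Adaptive Alternating Variance-Reduced Algorithms for Bilevel Optimization: Beyond the $O(\epsilon^{-1.5})$ Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huo and Su showed that alternating variance-reduced algorithms, with any fixed number of lower-level updates, find a point with $\E\|\nabla\Phi\|^2\le\epsilon$ of a nonconvex-strongly-convex bilevel problem from $O(\epsilon^{-1.5})$ samples. This rate is optimal in the worst case. We show that it can be beaten on every individual problem, and by a power of $\epsilon$ on broad classes. Under weaker assumptions than theirs, we give an alternating algorithm whose expected sample complexity is $O(\kappa^6\epsilon^{-1}(1+\kappa\ell))$. Here $\kappa$ is the condition number and $\ell$ is a descent length of the hyperobjective $\Phi$, which the algorithm need not know. Since $\ell=O(\epsilon^{-0.5})$, the bound is never worse than $O(\kappa^7\epsilon^{-1.5})$. It is $O(\epsilon^{-1})$, with no logarithmic factor, for analytic, definable and generic problems with a bounded sublevel set. A restarted version needs $o(\epsilon^{-1.5})$ samples on every problem, with no further assumption. On analytic, definable and generic problems whose hypergradient stays away from zero at infinity, it asymptotically needs at most $C\kappa^6\epsilon^{-1}$ samples, where $C$ is an absolute constant. We prove a matching lower bound for this last result.
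\end{abstract}

\section{Introduction}\label{sec:intro}
Bilevel problems appear whenever one learning task is tuned through the solution of another, as in hyperparameter selection and data reweighting. We study the stochastic problem
\begin{align}\label{eq:problem}
&\min_{x\in\R^p}\ \Phi(x):=f(x,y^*(x)),\qquad f(x,y)=\E_\xi[F(x,y;\xi)],\\
&\text{s.t. }\ y^*(x)=\arg\min_{y\in\R^q}g(x,y),\qquad g(x,y)=\E_\zeta[G(x,y;\zeta)],\nonumber
\end{align}
with upper-level (UL) variable $x$ and lower-level (LL) variable $y$.

\begin{assumption}\label{as:1}
The function $f$ is $C^1$ with $\|\nabla_yf\|\le1$. The function $g$ is $C^2$ and $(1/\kappa)$-strongly convex in $y$, where $\kappa\ge1$. Moreover, $\Phi_*:=\inf\Phi>-\infty$.
\end{assumption}

Implicit differentiation \cite{GW} then gives
\begin{equation}\label{eq:hyper}
\nabla\Phi(x)=\nabla_xf-\nabla_x\nabla_yg\;v^*(x),\qquad v^*(x)=[\nabla_y^2g]^{-1}\nabla_yf,
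\end{equation}
with all derivatives taken at $(x,y^*(x))$. The aim is to reach $\E\|\nabla\Phi\|^2\le\epsilon$ with few samples. Alternating algorithms do so by interleaving updates of $x$ with updates that track $y^*(x)$, and often $v^*(x)$ as well \cite{AM,DAVM}.

One group of algorithms makes a single LL update per UL update. With recursive variance reduction, SUSTAIN \cite{sustain} and MRBO \cite{YJL} reach the complexity $\epsilon^{-1.5}$ up to logarithms, and BSVRB \cite{bsvrb} and SPABA \cite{spaba} reach $O(\epsilon^{-1.5})$. Ying, Wu and Liao \cite{YWL} recently obtained $O(\kappa^7\epsilon^{-1.5})$ from a warm start, the smallest published dependence on $\kappa$ that we know of at this rate.

A second group makes several LL updates. VRBO \cite{YJL} has complexity $O(\epsilon^{-1.5}\log\epsilon^{-1})$. Huo and Su \cite{HS} removed the logarithm with ALS-SPIDER and ALS-STORM, for any constant numbers $T$ and $J$ of LL and auxiliary updates. Their stepsizes shrink exponentially in $T+J$.

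These rates are called optimal because of the $\Omega(\epsilon^{-1.5})$ lower bound of Arjevani et al.\ \cite{ACDFSW}. That bound uses a different problem for each $\epsilon$, so it does not determine the cost of solving a given problem to high accuracy. In single-level optimization, several faster rates are known. Averaged SGD attains $O(\epsilon^{-1})$ near a nondegenerate minimizer \cite{PJ}. Variance reduction is faster under a global Kurdyka--{\L}ojasiewicz (KL) inequality with known parameters \cite{FEHK}, a condition that excludes all stationary points other than global minimizers. Without noise, gradient descent beats its worst-case rate on each fixed function \cite{GST}, and does so by a power on definable functions when its trajectories are bounded \cite{Josz}.

This leads to the following question:
\begin{itemize}
\item Can an alternating algorithm keep the worst-case guarantee $O(\epsilon^{-1.5})$ and still be provably faster on each given bilevel problem, including those with saddle points and degenerate minimizers?
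\end{itemize}

\subsection{Main contributions}
The answer is yes. First, we propose ALS-PATH, an alternating algorithm with normalized steps and a sequential stopping test. Apart from lower-order terms, its expected sample complexity is
\begin{equation}\label{eq:headline}
O\Big(\frac{\kappa^6}{\epsilon}\big(1+\kappa\,\ell(\sqrt\epsilon)\big)\Big),\qquad
\ell(\gamma)=\int_{\Phi_*}^{\Phi(x_0)}\frac{dt}{\max\{\gamma,m(t)\}},
\end{equation}
where $m(t)$ is the infimum of $\|\nabla\Phi\|$ on the level set $\{\Phi=t\}$ (Theorem~\ref{thm:1}). The trivial estimate $m\ge0$ recovers the bounds of \cite{HS} and \cite{YWL}. The numbers $T$ and $J$ are arbitrary and do not enter the leading term.

Second, we turn \eqref{eq:headline} into better exponents. Suppose the initial sublevel set of $\Phi$ is bounded. The complexity is then $O(\epsilon^{-1})$ if $f$ and $g$ are real analytic or definable in an o-minimal structure (for example, semialgebraic), and also for generic problems with no extra smoothness (Corollary~\ref{cor:KL}). It is $O(\epsilon^{-1-(p-1)/(2k-2)})$ if $\Phi$ is $C^k$ with $k>p\ge2$ (Corollary~\ref{cor:smooth}). The algorithm and its parameters are the same in all these cases. With a preliminary grid search, the exponent is below $1.5$ whenever $\Phi$ has a minimizer in a known ball (Corollary~\ref{cor:grid}).

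Third, the restarted algorithm ALS-RESTART has complexity $o(\epsilon^{-1.5})$ on \emph{every} problem covered by \cite{HS} (Theorem~\ref{thm:2}(a)).

Fourth, we determine the asymptotic complexity of analytic, definable and generic problems whose hypergradient stays away from zero at infinity. It is $\Theta(\kappa^6\epsilon^{-1})$, with constants independent of the dimensions, the initial gap and the degeneracy of the stationary points (Theorems~\ref{thm:2}(b) and~\ref{thm:3}).

The gains are not uniform over all problems, and by \cite{ACDFSW} they cannot be. Several ingredients come from earlier work. The recursive estimator with normalized steps is SPIDER \cite{FLLZ}, and carrying it through the inner updates follows \cite{HS}. Function-value potentials for $y$ and $v$ are used in \cite{YWL}. The link between the integrability of $1/m$ and the length of gradient curves is due to Kurdyka \cite{Kur} and Bolte et al.\ \cite{BDLM}. What we add is a bound on the number of samples in terms of this length, which tolerates inexact inner solutions and occasional uphill steps, together with a stopping rule that adapts to the length at no logarithmic cost.

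\section{Preliminaries}\label{sec:prelim}
Norms are Euclidean for vectors and spectral for matrices. We write $z=(x,y)$ and $u=(x,y,v)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We put $\dir(d)=d/\|d\|$ and $\dir(0)=0$. Since $\langle a,\dir(d)\rangle\ge\|d\|-\|a-d\|$, we have the standard inequality
\begin{equation}\label{eq:dir}
\langle a,\dir(d)\rangle\ge\|a\|-2\|a-d\|.
\end{equation}
A \emph{sample} is an independent draw of $\bar\xi=(\xi,\zeta)$. Our algorithms evaluate each sample at no more than two points. Hence all our bounds also apply to the numbers of gradients, Jacobian-vector products and Hessian-vector products.

\begin{assumption}\label{as:2}
Let $A(z;\bar\xi)$ be any of $\nabla_xF$, $\nabla_yF$, $\nabla_yG$, $(\nabla_x\nabla_yG)w$ and $(\nabla_y^2G)w$, where $\|w\|\le1$. Then $A$ is unbiased for the corresponding derivative of $f$ or $g$, and
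\[
\E\|A(z;\bar\xi)-\E A(z;\bar\xi)\|^2\le1,\qquad \E\|A(z;\bar\xi)-A(z';\bar\xi)\|^2\le\|z-z'\|^2 .
\]
\end{assumption}

Setting the constants to one is a normalization. A problem satisfying Assumptions 1--4 of \cite{HS} satisfies ours, with $\kappa=L/\mu$, once $F$ and $G$ are divided by the largest constant $L$ in those assumptions. This changes $\epsilon$ by the factor $L^2$. Unlike \cite{HS}, we do not require individual samples to be strongly convex or to have uniformly Lipschitz derivatives.

Let $\Omega=\{v\in\R^q:\|v\|\le\kappa\}$. We use the directions of \cite{AM,DAVM,HS},
\[
D_x(u)=\nabla_xf(z)-\nabla_x\nabla_yg(z)v,\qquad D_y(u)=\nabla_yg(z),\qquad D_v(u)=\nabla^2_yg(z)v-\nabla_yf(z),
\]
and stack them as
\[
\D(u)=\big(D_x(u),\ \kappa^3D_y(u),\ \kappa D_v(u)\big).
\]
The version of $\D$ computed from one sample is $\D(u;\bar\xi)$, and its average over a batch $\B$ is $\D(u;\B)$.

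By Jensen's inequality, the means in Assumption~\ref{as:2} are $1$-Lipschitz. In particular, $\|\nabla_x\nabla_yg\|\le1$ and $\kappa^{-1}I\preceq\nabla_y^2g\preceq I$. For $v\in\Omega$, the maps $D_x$ and $D_v$ are therefore $2\kappa$-Lipschitz in $z$ and $1$-Lipschitz in $v$. The point $v^\circ(z)=[\nabla_y^2g(z)]^{-1}\nabla_yf(z)$ always lies in $\Omega$.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the following hold for all $u,u'$ with $v,v'\in\Omega$.
\begin{enumerate}
\item[(a)] $\|\nabla\Phi(x)-D_x(u)\|\le4\kappa^3\|D_y(u)\|+\kappa\|D_v(u)\|$, and $\|\nabla\Phi(x)\|^2\le18\|\D(u)\|^2$.
\item[(b)] $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi$ is $8\kappa^3$-Lipschitz.
\item[(c)] $\E\|\D(u;\bar\xi)-\D(u)\|^2\le9\kappa^6$, and
\[
\big(\E\|\D(u';\bar\xi)-\D(u;\bar\xi)\|^2\big)^{1/2}\le5\kappa^3\|z'-z\|+4\kappa\|v'-v\|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
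(a) Put $\bar u=(x,y^*(x),v)$. By \eqref{eq:hyper}, $\|D_x(\bar u)-\nabla\Phi(x)\|\le\|v-v^*(x)\|\le\kappa\|D_v(\bar u)\|$. Replacing $\bar u$ by $u$ on both sides costs at most $(2\kappa+2\kappa^2)\|y-y^*(x)\|$, and $\|y-y^*(x)\|\le\kappa\|D_y(u)\|$. The second claim follows by Cauchy--Schwarz.

(b) Let $h=\|x'-x\|$ and $u'=(x',y^*(x),v^*(x))$. Then $\|D_y(u')\|\le h$, which gives $\|y^*(x)-y^*(x')\|\le\kappa h$. Also $\|D_v(u')\|\le2\kappa h$ and $\|D_x(u')-\nabla\Phi(x)\|\le2\kappa h$. Now apply (a) at $u'$.

(c) The three blocks have variances at most $4\kappa^2$, $\kappa^6$ and $4\kappa^4$. A sampled second derivative applied to $v'-v$ has root mean square at most $2\|v'-v\|$. So the sampled differences of $D_x$ and of $D_v$ each have root mean square at most $2\kappa\|z'-z\|+2\|v'-v\|$. For $D_y$ the bound is $\|z'-z\|$. Adding the weighted blocks proves the claim.
\end{proof}

\begin{definition}
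A random point $\hat x$ is \emph{$\epsilon$-stationary} if $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon$. The \emph{sample complexity} $N(\epsilon)$ of an algorithm on a problem is the expected number of samples it draws before returning such a point.
\end{definition}

\begin{definition}
The \emph{slope} of $\Phi$ at level $t$ is $m(t)=\inf\{\|\nabla\Phi(x)\|:\Phi(x)=t\}$, with $\inf\emptyset=\infty$. For a starting point $x_0$ and $\gamma\ge0$, the \emph{descent length} $\ell(\gamma)$ is the integral in \eqref{eq:headline}.
\end{definition}

The set $\{m<s\}=\Phi(\{\|\nabla\Phi\|<s\})$ is $\sigma$-compact, so $m$ is Borel. With $\Delta=\Phi(x_0)-\Phi_*$, we always have
\begin{equation}\label{eq:trivial}
\ell(\gamma)\le\min\{\ell(0),\ \Delta/\gamma\}.
\end{equation}

\section{A length-adaptive alternating variance-reduced algorithm}\label{sec:path}
The error of a SPIDER estimator grows only when the iterate moves. For fixed $\kappa$, keeping it below $\gamma$ costs about $\gamma^{-2}$ samples per unit of distance travelled. The usual analysis allows for a path of length $\Delta/\gamma$, which leads to $\gamma^{-3}$. We design an algorithm that pays only for the distance it needs.

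\subsection{The proposed algorithm ALS-PATH}
ALS-PATH (Algorithm~\ref{alg:1}) maintains a point $u$ and an estimate $d=(d^x,d^y,d^v)$ of $\D(u)$. It changes $u$ only through the operation $\textsc{Move}(u',n)$, which draws a fresh batch $\B$ of $n$ samples and sets
\[
d\leftarrow d+\D(u';\B)-\D(u;\B),\qquad u\leftarrow u'.
\]
For a tolerance $\gamma\in(0,1]$, the parameters are
\begin{equation}\label{eq:param}
S=\lceil C_*\kappa^3/\gamma\rceil,\qquad \alpha=\frac1{\kappa S},\qquad\beta=14\kappa\alpha,\qquad\eta=68\kappa^3\alpha,
\end{equation}
where $C_*$ is an absolute constant fixed after Lemma~\ref{lem:error}. We call one pass of the loop over $i$ an \emph{epoch}. One UL update together with the $T+J$ updates that follow it is an \emph{iteration}.

\begin{algorithm}[htb]
\caption{ALS-PATH$(u,\gamma)$}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $u=(x,y,v)$ with $v\in\Omega$, tolerance $\gamma$, integers $T,J\ge1$, parameters \eqref{eq:param}
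\FOR{$i=1,2,\ldots$}
\STATE $d\leftarrow\D(u;\B)$ for a fresh batch $\B$ of size $S^2$
\FOR{$k=1,\ldots,S$}
\IF{$\|d\|\le\gamma$}
\STATE \textbf{return} $u$ if Algorithm~\ref{alg:2} accepts $(u,i)$; otherwise end the epoch
\ENDIF
\STATE $\textsc{Move}\big((x-\alpha\dir(d^x),\,y,\,v),\ S\big)$
\STATE Repeat $T$ times: $\textsc{Move}\big((x,\,y-\frac\beta T\dir(d^y),\,v),\ \lceil S/T\rceil\big)$
\STATE Repeat $J$ times: $\textsc{Move}\big((x,\,y,\,\mathrm{proj}_\Omega(v-\frac\eta J\dir(d^v))),\ \lceil S/J\rceil\big)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Sequential test of $(u,i)$}\label{alg:2}
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,b_i$, where $b_i=1+\lceil\log_2i\rceil$}
\STATE Draw a fresh batch $\B$ of size $S^2$; if $\|\D(u;\B)\|>3\gamma$, \textbf{reject} and stop
\ENDFOR
\STATE \textbf{accept}
\end{algorithmic}
\end{algorithm}

\begin{remark}
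Over many epochs, $\|d\|$ may become small through estimation error alone. Enlarging every batch to rule this out would cost a logarithmic factor. Algorithm~\ref{alg:2} avoids that cost because it usually dismisses a false alarm after one batch.
\end{remark}

\subsection{Theoretical Analysis}
Assumptions~\ref{as:1} and~\ref{as:2} are in force from now on.

\subsubsection{Fundamental Lemmas}
Let $h_z(v)=\frac12v^\top\nabla_y^2g(z)v-v^\top\nabla_yf(z)$, so that $\nabla h_z(v)=D_v(u)$. Define
\[
\Gamma(z)=g(x,y)-g(x,y^*(x)),\qquad Q(u)=h_z(v)-h_z(v^\circ(z)),\qquad P(u)=\kappa^2\Gamma(z)+\kappa^{-2}Q(u).
\]
Strong convexity gives $\Gamma\le\frac\kappa2\|D_y\|^2$ and $Q\le\frac\kappa2\|D_v\|^2$, and hence
\begin{equation}\label{eq:Pbound}
0\le P(u)\le\tfrac12\|\D(u)\|^2 .
\end{equation}

The next two lemmas hold on every sample path. They concern one iteration from $u$ to $u^+$. We write $r_y=\kappa^3\|D_y(u)\|$ and $r_v=\kappa\|D_v(u)\|$. We let $e$ bound the error $\|d-\D(\cdot)\|$ at every point of that iteration.

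\begin{lemma}\label{lem:track}
$P(u^+)-P(u)\le-\alpha(13r_y+4r_v)+C\alpha(e+\kappa^4\alpha)$.
\end{lemma}
\begin{proof}
We begin with a perturbation bound. Let $\varphi$ and $\tilde\varphi$ be $(1/\kappa)$-strongly convex, and let $\tilde s$ minimize $\tilde\varphi$. If $\tilde\varphi-\varphi$ is $A$-Lipschitz on a set containing $s$ and $\tilde s$, then
\begin{equation}\label{eq:perturb}
[\tilde\varphi(s)-\min\tilde\varphi]-[\varphi(s)-\min\varphi]\le(\tilde\varphi-\varphi)(s)-(\tilde\varphi-\varphi)(\tilde s)\le A\kappa\|\nabla\tilde\varphi(s)\|.
\end{equation}

\emph{The change in $\Gamma$.} Apply \eqref{eq:perturb} to $g(x,\cdot)$ and $g(x^+,\cdot)$ with $A=\alpha$. The UL update raises $\Gamma$ by at most $\kappa\alpha(r_y/\kappa^3+\alpha)$. During the LL updates, $\|D_y\|\ge r_y/\kappa^3-\alpha-\beta$, and $d^y/\kappa^3$ estimates $D_y$ within $e/\kappa^3$. By \eqref{eq:dir} and smoothness, these $T$ updates together change $\Gamma$ by at most
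\[
-\beta\big((r_y-2e)/\kappa^3-\alpha-\beta\big)+\beta^2/2 .
\]
Since $\beta=14\kappa\alpha$, we obtain
\begin{equation}\label{eq:Gamma}
\kappa^2\big(\Gamma(z^+)-\Gamma(z)\big)\le-13\alpha r_y+28\alpha e+C\kappa^4\alpha^2 .
\end{equation}

\emph{The change in $Q$.} We have $\|z^+-z\|\le15\kappa\alpha$, so $h_{z^+}-h_z$ is $30\kappa^2\alpha$-Lipschitz on $\Omega$. By \eqref{eq:perturb}, moving $z$ raises $Q$ by at most $30\kappa^3\alpha(r_v/\kappa+30\kappa^2\alpha)$.

Now consider one auxiliary update $w'=\mathrm{proj}_\Omega(w-s\dir(\hat a))$. Here $s=\eta/J$, and $\hat a=d^v/\kappa$ estimates $a=\nabla h_{z^+}(w)$ within $e'=e/\kappa$. Note that $\|w'-w\|\le s$. We claim that
\begin{equation}\label{eq:vstep}
h_{z^+}(w')-h_{z^+}(w)\le-\tfrac s2\|a\|+3se'+2s^2 .
\end{equation}
If $\|a\|<s$, the left side is at most $\frac32s^2$ and the claim holds. Otherwise put $\lambda=s/\|a\|\le1$. The point $w-\lambda a$ lies in $\Omega$, because its norm is at most $(1-\lambda/\kappa)\kappa+\lambda=\kappa$. The point $w'$ minimizes $\langle\dir(\hat a),\cdot-w\rangle+\|\cdot-w\|^2/(2s)$ over $\Omega$. Comparing it with $w-\lambda a$ and multiplying by $\|\hat a\|$ gives
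\[
\langle\hat a,w'-w\rangle\le-s\frac{\langle\hat a,a\rangle}{\|a\|}+\frac s2\|\hat a\|\le-\frac s2\|a\|+\frac32se'.
\]
Replacing $\hat a$ by $a$ on the left costs $se'$, and smoothness adds $s^2/2$. This proves \eqref{eq:vstep}.

In all $J$ updates, $\|a\|\ge r_v/\kappa-30\kappa^2\alpha-\eta$. Summing \eqref{eq:vstep} and using $\eta=68\kappa^3\alpha$, we get
\[
\kappa^{-2}\big(Q(u^+)-Q(u)\big)\le(30-34)\alpha r_v+204\alpha e+C\kappa^4\alpha^2 .
\]
Adding \eqref{eq:Gamma} completes the proof.
\end{proof}

We measure UL progress in units of length. Call a Borel function $\omega:\R\to\R$ a \emph{$\gamma$-weight} if
\[
\frac1{\max\{\gamma,m(t)\}}\le\omega(t)\le\frac1\gamma\qquad\text{for all }t .
\]
Each $\gamma$-weight defines a Lyapunov function
\begin{equation}\label{eq:H}
H(u)=\int_{\Phi_*}^{\Phi(x)}\omega(t)\,dt+\frac{P(u)}\gamma\ \ge0 .
\end{equation}
The weight appears only in the analysis, so one run of the algorithm obeys the bounds for all weights.

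\begin{lemma}\label{lem:descent}
There is an absolute constant $C_0$ such that, for every $\gamma$-weight and every iteration,
\[
H(u^+)-H(u)\le-\alpha+C_0\,\alpha\,(e+\kappa^4\alpha)/\gamma .
\]
\end{lemma}
\begin{proof}
Let $d$ be the estimate at the start of the iteration, so that $\|d\|>\gamma$. For $s\in[0,\alpha]$ put $x_s=x-s\dir(d^x)$ and $a_s=\|\nabla\Phi(x_s)\|$. By Lemma~\ref{lem:basic},
\[
\|d^x-\nabla\Phi(x_s)\|\le\bar e:=e+4r_y+r_v+8\kappa^3\alpha .
\]
Thus \eqref{eq:dir} gives $\frac{d}{ds}\Phi(x_s)\le-a_s+2\bar e$. Moreover,
\[
a_s\ge\|d\|-\|d^y\|-\|d^v\|-\bar e\ge\gamma-(r_y+r_v+2e+\bar e).
\]
Since $m(\Phi(x_s))\le a_s$, it follows that
\[
\omega(\Phi(x_s))\,a_s\ge\min\{1,a_s/\gamma\}\ge1-(r_y+r_v+2e+\bar e)/\gamma .
\]
The substitution rule holds for a bounded Borel integrand and a $C^1$ substitution, whether or not it is monotone. Together with $0\le\omega\le1/\gamma$, it yields
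\begin{align*}
\int_{\Phi(x)}^{\Phi(x^+)}\omega(t)\,dt=\int_0^\alpha\omega(\Phi(x_s))\frac{d}{ds}\Phi(x_s)\,ds
&\le-\alpha+\frac\alpha\gamma\big(r_y+r_v+2e+3\bar e\big)\\
&=-\alpha+\frac\alpha\gamma\big(13r_y+4r_v+5e+24\kappa^3\alpha\big).
\end{align*}
The terms in $r_y$ and $r_v$ cancel against those of Lemma~\ref{lem:track}.
\end{proof}

\begin{lemma}\label{lem:error}
Let $e_i$ be the largest value of $\|d-\D(u)\|$ in epoch $i$. There is an absolute constant $C_1\ge3$ such that, conditionally on the history before the epoch,
\[
\E(e_i+\kappa^4\alpha)^2\le C_1^2\kappa^6/S^2 .
\]
\end{lemma}
\begin{proof}
Each new point is chosen before its batch is drawn. So within an epoch the errors $d-\D(u)$ form a martingale, which we stop when the epoch ends. By Lemma~\ref{lem:basic}(c), its first term has second moment at most $9\kappa^6/S^2$. By the same lemma, one iteration adds at most
\[
\frac{(5\kappa^3\alpha)^2}{S}+T\,\frac{(5\kappa^3\beta/T)^2}{S/T}+J\,\frac{(4\kappa\eta/J)^2}{S/J}\le\frac{C\kappa^8\alpha^2}{S}
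\]
to the second moment. An epoch has at most $S$ iterations, and $\kappa^4\alpha=\kappa^3/S$. Doob's $L^2$ inequality finishes the proof.
\end{proof}

The constants $C_0$ and $C_1$ do not depend on $C_*$. We now fix $C_*$ so large that $\rho:=C_1/C_*$ satisfies $C_0\rho+\rho^2\le1/4$. Then
\begin{equation}\label{eq:rho}
\E(e_i+\kappa^4\alpha)^2\le\rho^2\gamma^2,\qquad \E\|\D(u;\B)-\D(u)\|^2\le\rho^2\gamma^2\quad\text{if }|\B|=S^2 .
\end{equation}
To state costs, we write
\[
\Lambda(\epsilon)=\kappa^6\epsilon^{-1}+(T+J)\,\kappa^3\epsilon^{-1/2}.
\]
This is at most $2\kappa^6\epsilon^{-1}$ whenever $T+J\le\kappa^3\epsilon^{-1/2}$.

\begin{lemma}\label{lem:main}
ALS-PATH$(u,\gamma)$ terminates almost surely. Let $\hat u$ be its output and $n$ its number of epochs. Then:
\begin{enumerate}
\item[(a)] $\E n+2\kappa\,\E H(\hat u)\le128+2\kappa H(u)$ for every $\gamma$-weight;
\item[(b)] the expected number of samples is at most $C\Lambda(\gamma^2)\,\E n$;
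\item[(c)] $\E\|\D(\hat u)\|^2\le38\gamma^2$, and hence $\E\|\nabla\Phi(\hat x)\|^2\le(30\gamma)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a tested point, let $\pi$ be the conditional probability that one batch of Algorithm~\ref{alg:2} does not reject it. The test in epoch $i$ accepts with conditional probability $\pi^{b_i}$. Note that $2^{b_i}\le4i$.

(a) Fix an integer $M$. Let $n'=\min\{n,M\}$, and let $u'$ be the point at the end of epoch $n'$. Call an epoch \emph{full} if it runs $S$ iterations. Every other epoch ends with a test; call it \emph{bad} if $e_i>\gamma$ and \emph{good} otherwise. We count each kind among the first $n'$ epochs. Whether epoch $i$ takes place is known before it starts, so \eqref{eq:rho} can be applied to each epoch conditionally.

Sum Lemma~\ref{lem:descent} over all iterations and use $\alpha S=1/\kappa$. This gives
\[
\E[\#\text{full}]\le\kappa\big(H(u)-\E H(u')\big)+C_0\rho\,\E n'.
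\]
Chebyshev's inequality gives $\E[\#\text{bad}]\le\rho^2\,\E n'$.

In a good epoch, the tested point has $\|\D\|\le2\gamma$, so $\pi\ge1-\rho^2\ge2^{-1/2}$. It is accepted with probability at least $2^{-b_i/2}\ge1/(2\sqrt i)$. Therefore
\[
\E n'\ge\sum_{i\le M}i\,\Prob(n=i)\ge\sum_{i\le M}\frac{\sqrt i}2\,\Prob(\text{epoch $i$ takes place and is good}).
\]
Since $\sqrt i/2>4$ for $i>64$, we get $\E[\#\text{good}]\le64+\E n'/4$.

Adding the three counts gives $\E n'+2\kappa\,\E H(u')\le128+2\kappa H(u)$. As $H\ge0$, letting $M\to\infty$ shows that $\E n<\infty$. Fatou's lemma then gives (a).

(b) Apart from its test, an epoch uses at most $4S^2+(T+J)S$ samples. The conditional expected number of batches in a test is $\sum_{t=0}^{b_i-1}\pi^t$. This is at most $4$ if $\pi\le3/4$. Otherwise it is at most
\[
b_i\le(3/2)^{b_i}\le(2\pi)^{b_i}\le4i\,\pi^{b_i}.
\]
So all tests together use at most $4\,\E n+4\sum_ii\,\Prob(n=i)=8\,\E n$ batches in expectation. Each has $S^2$ samples.

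(c) Suppose the tested point has $r:=\|\D\|\ge6\gamma$. By \eqref{eq:rho}, $\pi\le\rho^2\gamma^2/(r-3\gamma)^2\le\gamma^2/r^2\le1/36$. Hence $r^2\pi^{b_i}\le\gamma^2\,36^{1-b_i}\le\gamma^2i^{-5}$. Summing over the epochs,
\[
\E\|\D(\hat u)\|^2\le36\gamma^2+\gamma^2\sum\nolimits_{i\ge1}i^{-5}\le38\gamma^2 .
\]
The last claim follows from Lemma~\ref{lem:basic}(a).
\end{proof}

\subsubsection{Convergence and Complexity Analysis}
Before calling ALS-PATH, we warm-start $y$ and $v$ with $x=x_0$ fixed. Given $R_0\ge\|y_0-y^*(x_0)\|$, set
\[
\tau=\gamma/\kappa^4,\qquad n_0=\big\lceil(\kappa/\tau)\log\big(\kappa^3(1+R_0^2)/\gamma\big)\big\rceil .
\]
From $y_0$, take $n_0$ steps $y\leftarrow y-\tau D_y(u;\bar\xi)$. Then, from $v=0$, take $n_0$ steps $v\leftarrow\mathrm{proj}_\Omega(v-\tau D_v(u;\bar\xi))$. Each step uses one fresh sample.

\begin{theorem}\label{thm:1}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $T,J\ge1$ and $0<\epsilon\le1$, and put $\gamma=\sqrt\epsilon/30$. The warm start followed by ALS-PATH returns an $\epsilon$-stationary point, and
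\[
N(\epsilon)\le C\Lambda(\epsilon)\big(1+\kappa\,\ell(\sqrt\epsilon)\big)+C\kappa^5\epsilon^{-1/2}\log(1+R_0).
\]
\end{theorem}
\begin{proof}
In both parts of the warm start, the noiseless step contracts the distance to the target, $y^*(x_0)$ or $v^\circ(z)$, by the factor $1-\tau/\kappa$. If the noise has variance at most $\sigma^2$, the mean squared distance $\delta_t$ after $t$ steps therefore satisfies
\begin{equation}\label{eq:sgd}
\delta_{t+1}\le(1-\tau/\kappa)\delta_t+\tau^2\sigma^2,\qquad\text{so}\qquad\delta_t\le \exp(-t\tau/\kappa)\,\delta_0+\kappa\tau\sigma^2 .
\end{equation}
For $y$ we have $\sigma^2=1$ and $\delta_0\le R_0^2$, so $\delta_{n_0}\le2\gamma/\kappa^3$. For $v$ we have $\sigma^2=4\kappa^2$ and $\delta_0\le\kappa^2$, so $\delta_{n_0}\le5\gamma/\kappa$. By smoothness, $\Gamma$ and $Q$ are at most half the respective squared distances. Thus $\E P\le4\gamma/\kappa$ after the warm start. Its cost is $2n_0\le C\kappa^6\gamma^{-2}+C\kappa^5\gamma^{-1}\log(1+R_0)$.

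Apply Lemma~\ref{lem:main}(a) with $\omega=1/\max\{\gamma,m\}$. It gives
\[
\E n\le128+2\kappa\big(\ell(\gamma)+4/\kappa\big)\le136+60\kappa\,\ell(\sqrt\epsilon).
\]
Parts (b) and (c) of that lemma complete the proof.
\end{proof}

By \eqref{eq:trivial}, the leading term is always $O(\kappa^6\epsilon^{-1}+\kappa^7\Delta\epsilon^{-1.5})$. To see when it is smaller, we use a weak form of the KL property.

\begin{definition}\label{def:KL}
We say that $\Phi$ is a \emph{KL function} if each $\bar x\in\R^p$ has a neighbourhood $U$ and an integrable function $\phi:\R\to[0,\infty]$ such that $1/\|\nabla\Phi(x)\|\le\phi(\Phi(x))$ for all $x\in U$.
\end{definition}

\begin{corollary}\label{cor:KL}
If $\Phi$ is a KL function and $\{\Phi\le\Phi(x_0)\}$ is bounded, then $\ell(0)<\infty$, and the algorithm of Theorem~\ref{thm:1} has $N(\epsilon)=O(\epsilon^{-1})$. The hyperobjective is a KL function in each of the following cases:
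\begin{enumerate}
\item[(a)] $f$ and $g$ are real analytic;
\item[(b)] $f$ and $g$ are definable in a common o-minimal structure on the real field;
\item[(c)] an arbitrary $f$ is replaced by $f(x,y)-\langle b,x\rangle$, where $b$ lies outside a Lebesgue null subset of $\R^p$ that depends on the problem.
\end{enumerate}
\end{corollary}
\begin{proof}
Cover the compact sublevel set by finitely many neighbourhoods from Definition~\ref{def:KL}, with functions $\phi_1,\ldots,\phi_M$. Then $1/m(t)\le\sum_j\phi_j(t)$ for $t\le\Phi(x_0)$, so $\ell(0)<\infty$.

It remains to check Definition~\ref{def:KL}. By shrinking $U$, we only need $\phi$ on a small interval around $\bar t=\Phi(\bar x)$. If $\nabla\Phi(\bar x)\ne0$, a constant works. So let $\bar x$ be stationary, and set $\phi(\bar t)=\infty$.

(a) By the analytic implicit function theorem, $\Phi$ is analytic. The {\L}ojasiewicz inequality \cite{Loj} gives $A>0$ and $\theta\in(0,1)$ with $|\Phi(x)-\bar t|^\theta\le A\|\nabla\Phi(x)\|$ near $\bar x$. Take $\phi(t)=A|t-\bar t|^{-\theta}$.

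(b) The graph of $y^*$ is $\{\nabla_yg=0\}$, so $\Phi$ is definable. Kurdyka \cite[Theorem 1]{Kur} proved the following. If $\varphi$ is positive, differentiable and definable on a bounded open set, there is a positive increasing $C^1$ function $\psi$ on an interval $(0,r)$ such that $\psi'(\varphi)\|\nabla\varphi\|\ge1$ wherever $\varphi<r$. Such a $\psi'$ is integrable near $0$. Apply this to $\Phi-\bar t$ and to $\bar t-\Phi$, on the parts of an open ball around $\bar x$ where they are positive. This defines $\phi$ on each side of $\bar t$.

(c) Let $Z$ be the set where the Lipschitz map $\nabla\Phi:\R^p\to\R^p$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula, $\nabla\Phi(Z)$ is null. Take $b\notin\nabla\Phi(Z)$, and let $\bar x$ be stationary for $\Phi_b=\Phi-\langle b,\cdot\rangle$. Then $\bar x\notin Z$, so $\|\nabla\Phi_b(x)\|\ge a\|x-\bar x\|$ near $\bar x$ for some $a>0$. Also $|\Phi_b(x)-\Phi_b(\bar x)|\le4\kappa^3\|x-\bar x\|^2$. Hence the inequality in (a) holds for $\Phi_b$ with $\theta=1/2$.
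\end{proof}

Cases (a) and (b) allow saddle points, continua of minimizers and any {\L}ojasiewicz exponent. They concern only the means $f$ and $g$. Case (c) shows that every problem is arbitrarily close to one of complexity $O(\epsilon^{-1})$. Indeed, adding $a\sqrt{1+\|x\|^2}-\langle b,x\rangle$ to $f$ gives a coercive KL hyperobjective for every $a>0$ and almost every $b$ with $\|b\|<a$.

Finite smoothness gives intermediate exponents.

\begin{corollary}\label{cor:smooth}
Suppose $\{\Phi\le\Phi(x_0)\}$ is bounded and $\Phi\in C^k$ with $k>p\ge2$. (It suffices that $f\in C^k$ and $g\in C^{k+1}$.) Then the algorithm of Theorem~\ref{thm:1} has
\[
N(\epsilon)=O\big(\epsilon^{-1-\frac{p-1}{2(k-1)}}\big).
\]
In particular, $N(\epsilon)\le\epsilon^{-1-o(1)}$ if $f$ and $g$ are $C^\infty$.
\end{corollary}
\begin{proof}
Let $\nu(s)\le\Delta$ be the Lebesgue measure of $\{t\le\Phi(x_0):m(t)<s\}$. By Tonelli's theorem, $\ell(\gamma)=\int_\gamma^\infty\nu(s)s^{-2}ds$. We bound $\nu$ by Yomdin's quantitative Sard argument \cite{Yom,YC}. It rests on his theorem that, for a polynomial of degree less than $k$ on a ball of radius $r$ in $\R^p$, the values taken where the gradient has norm at most $s$ are covered by $O_{p,k}(1)$ intervals of length $sr$.

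For $s\le1$, cover the sublevel set by $O(r^{-p})$ balls of radius $r=s^{1/(k-1)}$. On each ball, the Taylor polynomial of degree $k-1$ approximates $\Phi$ within $O(sr)$, and its gradient approximates $\nabla\Phi$ within $O(s)$. So each ball contributes $O(sr)$ to $\nu(s)$. Thus $\nu(s)=O(s^{1-(p-1)/(k-1)})$ and $\ell(\gamma)=O(\gamma^{-(p-1)/(k-1)})$.
\end{proof}

With no extra regularity, the exponent can still be lowered by starting from the best point of a coarse grid. This device goes back to Vavasis \cite{Vav}.

\begin{corollary}\label{cor:grid}
Suppose $\Phi$ has a minimizer within a known distance $R$ of $x_0$. Then an $\epsilon$-stationary point can be found with
\[
N(\epsilon)=O\big(\epsilon^{-1.5+3/(p+6)}\log^2\epsilon^{-1}\big),
\]
where the constant depends only on $\kappa,p,R,R_0,T$ and $J$.
\end{corollary}
\begin{proof}
Let $\delta=\epsilon^{3/(p+6)}$. Take a $\sqrt\delta$-net of the ball with $O(\delta^{-p/2})$ points. By Lemma~\ref{lem:basic}(b), $\Phi-\Phi_*$ is $O(1)$ on the net and $O(\delta)$ at one of its points.

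Fix a net point $x$. By \eqref{eq:sgd} with $\tau=\delta^2/(2\kappa)$, we obtain $y$ with $\E\|y-y^*(x)\|^2\le\delta^2$ from $O(\delta^{-2}\log\delta^{-1})$ samples. Put $z_0=(x_0,y_0)$, and let $t$ be uniform on $[0,1]$. Given $z=(x,y)$, the variable $\langle\nabla F(z_0+t(z-z_0);\xi),z-z_0\rangle$ has mean $f(z)-f(z_0)$ and standard deviation at most $2(1+\|z-z_0\|)\|z-z_0\|$. An average of $\lceil\delta^{-2}\rceil$ copies thus estimates $\Phi(x)-f(z_0)$ with mean absolute error $O(\delta)$.

At each net point, take the median of $O(\log\delta^{-1})$ independent repetitions. With probability at least $1-\delta$, all medians have error $O(\delta)$. The point $x_0'$ with the smallest median therefore has $\E[\Phi(x_0')-\Phi_*]=O(\delta)$. The search costs $O(\delta^{-2-p/2}\log^2\delta^{-1})$ samples. Theorem~\ref{thm:1}, applied at $x_0'$ with $R_0+\kappa R$ in place of $R_0$, adds $O(\epsilon^{-1}+\delta\epsilon^{-1.5})$ by \eqref{eq:trivial}.
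\end{proof}

\begin{remark}
(i) The length $\ell(0)$ in Corollary~\ref{cor:KL} may be large and may depend on $p$. Section~\ref{sec:restart} removes it from the leading term.

(ii) The factor $\ell$ cannot be dropped from a uniform bound. By \cite{ACDFSW}, for $\epsilon\le c\Delta$, any randomized algorithm with a fixed budget needs $c\Delta\epsilon^{-1.5}$ samples on some single-level problem with gap at most $\Delta$, unit variance and unit mean-square smoothness. Choosing $\Delta=\ell_0\sqrt\epsilon$ with $\ell_0\ge1$ and $\epsilon$ small gives problems with $\ell(\sqrt\epsilon)\le\ell_0$ on which that budget must be at least $c\,\ell_0\epsilon^{-1}$.

(iii) Under the assumptions of \cite{HS}, their deterministic sample budget can be kept. Let $B=O(\epsilon^{-1.5})$ be the budget of ALS-SPIDER. Abort our algorithm after $B$ samples, and in that event run ALS-SPIDER afresh. The output is $2\epsilon$-stationary, at most $2B$ samples are ever used, and the expected count at most doubles.
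\end{remark}

\section{A restarted alternating variance-reduced algorithm}\label{sec:restart}
ALS-PATH travels its whole path at the final accuracy. ALS-RESTART (Algorithm~\ref{alg:3}) halves the tolerance in stages, so that most of the descent takes place while batches are still small. It needs no warm start and no knowledge of $\epsilon$, $\Delta$ or $R_0$.

\begin{algorithm}[htb]
\caption{ALS-RESTART}\label{alg:3}
\begin{algorithmic}[1]
\STATE $u_0\leftarrow(x_0,y_0,0)$
\FOR{$j=0,1,\ldots$}
\STATE $u_{j+1}\leftarrow$ ALS-PATH$(u_j,\gamma_j)$ with $\gamma_j=2^{-j}/30$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a target $\epsilon\in(0,1]$, the output is $x_{j+1}$, where $j$ is the least index with $4^{-j}\le\epsilon$. This point is $\epsilon$-stationary by Lemma~\ref{lem:main}(c). The complexity $N(\epsilon)$ counts the samples of all stages up to $j$.

\subsection{Convergence and Complexity Analysis}
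Write $V_j=\Phi(x_j)-\Phi_*+P(u_j)$.

\begin{theorem}\label{thm:2}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold, and run ALS-RESTART with any fixed $T,J\ge1$.
\begin{enumerate}
\item[(a)] For all $\epsilon\in(0,1]$, $N(\epsilon)\le C\Lambda(\epsilon)(1+\kappa V_0)\,\epsilon^{-1/2}$. Moreover,
\[
N(\epsilon)=o(\epsilon^{-1.5})\qquad\text{as }\epsilon\to0 .
\]
\item[(b)] If $\Phi$ is a KL function and $\liminf_{\|x\|\to\infty}\|\nabla\Phi(x)\|>0$, then
\[
\limsup_{\epsilon\to0}\ \epsilon\,N(\epsilon)\le C\kappa^6 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n_i$ be the number of epochs in stage $i$, and let $j$ be the last stage for the target $\epsilon$. For $i\le j$ we have $\Lambda(4^{-i})\le4\cdot2^{i-j}\Lambda(\epsilon)$. So Lemma~\ref{lem:main}(b) gives
\begin{equation}\label{eq:total}
N(\epsilon)\le C\Lambda(\epsilon)\sum\nolimits_{i\le j}2^{i-j}\,\E n_i .
\end{equation}

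(a) Let $\mathcal F_i$ be the history before stage $i$. Lemma~\ref{lem:main}(a) with $\omega\equiv1/\gamma_i$ reads
\begin{equation}\label{eq:super}
\gamma_i\,\E[n_i\mid\mathcal F_i]+2\kappa\,\E[V_{i+1}\mid\mathcal F_i]\le128\gamma_i+2\kappa V_i .
\end{equation}
Put $a_i=2^{-i}\E n_i$. Telescoping \eqref{eq:super} gives $\sum_ia_i\le C(1+\kappa V_0)$. The sum in \eqref{eq:total} equals $2^j\sum_{i\le j}4^{i-j}a_i$. It is at most $2^j\sum_ia_i$, and it is $o(2^j)$ because $a_i\to0$. Since $2^j\le2\epsilon^{-1/2}$, both claims follow.

(b) By \eqref{eq:super}, $V_i+(64/\kappa)\sum_{l\ge i}\gamma_l$ is a nonnegative supermartingale. Hence $V_i$ converges almost surely, and the numbers $\E V_i$ converge. By \eqref{eq:Pbound} and Lemma~\ref{lem:main}(c), $\E P(u_i)\le76\gamma_i^2$ for $i\ge1$. So $P(u_i)\to0$ almost surely and in mean. Consequently $\Phi_i:=\Phi(x_i)$ converges almost surely, and $\E\Phi_i$ converges.

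Choose $m_0>0$ such that $K=\{\|\nabla\Phi\|\le m_0\}$ is compact. When $m(t)<m_0$, the infimum defining $m(t)$ may be taken over $K$. Covering $K$ as in Corollary~\ref{cor:KL} shows that $(1/m-1/m_0)_+$ is integrable on $\R$. Define
\[
B_\gamma(s)=\int_{\Phi_*}^s\Big(\frac1{\max\{\gamma,m(t)\}}-\frac1{m_0}\Big)_+dt .
\]
Then $B_0$ is bounded and continuous. By monotone convergence, $B_\gamma\to B_0$ uniformly as $\gamma\to0$.

Once $\gamma_i\le m_0$, the function $\omega=\max\{1/m_0,\,1/\max\{\gamma_i,m\}\}$ is a $\gamma_i$-weight. Lemma~\ref{lem:main}(a) gives
\[
\E n_i\le128+2\kappa\Big(\frac{\E\Phi_i-\E\Phi_{i+1}}{m_0}+\E\big[B_{\gamma_i}(\Phi_i)-B_{\gamma_i}(\Phi_{i+1})\big]+\frac{\E P(u_i)}{\gamma_i}\Big).
\]
The first and third terms in the bracket tend to zero by the facts above. The second does so by uniform convergence and the bounded convergence theorem. Thus $\limsup_i\E n_i\le128$, and the sum in \eqref{eq:total} has limit superior at most $256$. Finally, $\epsilon\Lambda(\epsilon)\to\kappa^6$.
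\end{proof}

\subsection{A Matching Lower Bound}
Theorem~\ref{thm:2}(b) is sharp in both $\kappa$ and $\epsilon$. The problems below do not change with $\epsilon$, and they also satisfy the samplewise Lipschitz and strong convexity conditions of \cite{HS}. Amplification through the LL problem also underlies the worst-case lower bounds in \cite{CJZ}.

\begin{theorem}\label{thm:3}
For each $\kappa\ge4$ there are problems indexed by $\theta\in[0,1]$, with $p=1$ and $q=2$, that satisfy the hypotheses of Theorem~\ref{thm:2}(b) and have the following property. Consider any randomized algorithm that, given $\epsilon$, returns an $\epsilon$-stationary point on each of these problems. It may use each drawn sample without restriction. Then, for all but countably many $\theta$, its sample complexity satisfies
\[
\limsup_{\epsilon\to0}\ \epsilon\,N_\theta(\epsilon)\ge c\kappa^6 .
\]
\end{theorem}
\begin{proof}
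Let $\chi$ be smooth and compactly supported, with $\chi(t)=t$ on $[-1,1]$. Put
\[
w(t)=\frac{c_0t^2}{1+t^2},\qquad W(t_1,t_2)=\chi(t_2)w(t_1)-\tfrac12w(t_1)^2 .
\]
Choose the absolute constant $c_0\in(0,1/2]$ so that the second and third derivatives of $W$ have operator norm at most $1/2$. With $\lambda=\kappa/4\ge1$ and $\zeta\sim\mathcal N(\theta,1)$, define
\[
2G(x,y;\zeta)=\frac{\|y\|^2}{2\lambda}-\frac{W(\lambda y)}{\lambda^3}-(x-\zeta)y_1,\qquad 2F(x,y)=y_2+\sqrt{1+y_1^2}.
\]
The eigenvalues of $\nabla^2_yG$ lie in $[1/\kappa,3/\kappa]$, and this matrix is $\frac14$-Lipschitz. The mixed derivative is constant with norm $1/2$. The only noise is additive in $\nabla_yG$, with variance $1/4$. Also $\|\nabla F\|\le1$ and $\|\nabla^2F\|\le1$. This verifies the derivative conditions in Assumptions~\ref{as:1} and~\ref{as:2}.

Let $s=x-\theta$. Since $\nabla W(t,w(t))=(0,w(t))$, substitution in $\nabla_yg=0$ shows that $y^*(x)=(\lambda s,\,w(\lambda^2s)/\lambda)$. Hence
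\[
2\Phi_\theta(x)=\frac{w(\lambda^2s)}\lambda+\sqrt{1+\lambda^2s^2},\qquad
2\Phi_\theta'(x)=\lambda w'(\lambda^2s)+\frac{\lambda^2s}{\sqrt{1+\lambda^2s^2}} .
\]
Both terms of the derivative have the sign of $s$. For $|s|\le\lambda^{-2}$, the first has size at least $c_0\lambda^3|s|/2$. For $|s|\ge\lambda^{-2}$, the second has size at least $1/2$. So, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:sep}
|\Phi_\theta'(x)|\ge c_1\min\{\kappa^3|x-\theta|,\,1\}.
\end{equation}
As $\Phi_\theta$ is also positive and analytic, the hypotheses of Theorem~\ref{thm:2}(b) hold.

Set $c=c_1^2/20$. Let $A_j$ be the set of $\theta$ with $\epsilon N_\theta(\epsilon)\le c\kappa^6$ for all $\epsilon\le1/j$. It suffices to show that every $A_j$ is finite. If not, $A_j$ contains distinct points $\theta,\theta'$ at an arbitrarily small distance $\delta$. Put $\epsilon=c_1^2\kappa^6\delta^2/16$, and take $\delta$ so small that $\epsilon\le1/j$ and $\kappa^3\delta\le2$.

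By \eqref{eq:sep} and Markov's inequality, under either parameter the output is at distance less than $\delta/2$ from that parameter with probability at least $3/4$. So the two laws of the output are at total variation distance at least $1/2$. On the other hand, the algorithm learns about the parameter only through the draws of $\zeta$. By Wald's identity, the Kullback--Leibler divergence between the two stopped runs is $\delta^2N_\theta(\epsilon)/2\le8c/c_1^2=2/5$. Pinsker's inequality bounds the distance by $\sqrt{1/5}<1/2$, a contradiction.
\end{proof}

\section{Example: Data Reweighting}\label{sec:example}
Theorem~\ref{thm:1} can give a better exponent even when the sublevel sets are unbounded. Consider the following form of the hyper-cleaning model used in \cite{HS}:
\[
f(x,y)=L_0(y),\qquad g(x,y)=\sum\nolimits_{i=1}^p\sigma(x_i)L_i(y)+r\|y\|^2 .
\]
Here $\sigma$ is the sigmoid, $r>0$, $L_0$ is the validation loss, and $L_i$ is the expected loss on the $i$-th data source. The iterates may drive some $x_i$ to $\pm\infty$.

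\begin{corollary}
Suppose this problem satisfies Assumptions~\ref{as:1} and~\ref{as:2}, and all $L_i$ are convex and real analytic. Then the algorithm of Theorem~\ref{thm:1} has $N(\epsilon)=O(\epsilon^{-1}\log\epsilon^{-1})$.
\end{corollary}
\begin{proof}
Write $\Phi(x)=\Psi(w)$ with $w_i=\sigma(x_i)$. By the implicit function theorem, $\Psi$ extends analytically across the boundary of $[0,1]^p$. Moreover,
\[
\|\nabla\Phi(x)\|=M(w):=\big\|\big(w_i(1-w_i)\,\partial_i\Psi(w)\big)_{i\le p}\big\| .
\]
We use three standard facts about globally subanalytic functions \cite{DM}: definable choice, piecewise $C^1$ monotonicity, and convergent Puiseux expansions in one variable.

For $t\in\Psi([0,1]^p)$, choose definably a point $w(t)$ minimizing $M$ on $\{w\in[0,1]^p:\Psi(w)=t\}$. Then $m(t)\ge M(w(t))$. A finite set $E$ divides the range into open intervals on which each $w_i$ is $C^1$ and either constant or strictly monotone. In the latter case $0<w_i<1$. Differentiating $\Psi(w(t))=t$ gives
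\[
1\le M(w(t))\sum_{i:\ w_i\text{ nonconstant}}\Big(\frac{|w_i'|}{w_i}+\frac{|w_i'|}{1-w_i}\Big).
\]
Near an endpoint $t_0$, both $w_i$ and $1-w_i$ are nonzero Puiseux series in $|t-t_0|$. Their logarithmic derivatives are therefore $O(1/|t-t_0|)$. Hence $m(t)\ge a\operatorname{dist}(t,E)$ for some $a>0$, and $\ell(\gamma)=O(\log\gamma^{-1})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The cost of alternating variance reduction is controlled by the descent length of the hyperobjective. Exploiting this keeps the worst-case rate $O(\epsilon^{-1.5})$ for any numbers of inner updates, improves it to $o(\epsilon^{-1.5})$ on every problem, and gives $O(\epsilon^{-1})$ on analytic, definable and generic problems with a bounded sublevel set. When the hypergradient of such a problem stays away from zero at infinity, the asymptotic bound $O(\kappa^6\epsilon^{-1})$ holds and cannot be improved in general. We do not know the optimal exponents in the settings of Corollaries~\ref{cor:smooth} and~\ref{cor:grid}, and Theorem~\ref{thm:2} does not say how small $\epsilon$ must be for its asymptotic bounds to take effect.

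\end{document}
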